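# Violation-Free MPC Alignment from Human Directional Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn the safety constraint of its model predictive control (MPC) policy from directional corrections, but the existing method plans with a guessed constraint and relies on emergency stops. We show that unsafe plans can be avoided altogether, and we determine what this costs. Let the constraint have $r$ unknown weights, let $\rho$ be the radius of the user's intent set, and let $\kappa$ be the penalty gap of one known safe plan, in units of the barrier parameter. For a repeated task, our controller never executes an unsafe plan and receives $O(r\kappa+r\log(1/\rho))$ corrections. It needs no convexity and no Lipschitz constant, and the bound is optimal. With $k$ tasks and up to $L$ false corrections, the first term becomes $k(L+1)r\kappa$, which is also necessary. For convex tasks that are repeated until accepted, polynomially many corrections suffice for an unlimited sequence of tasks. If either convexity or repetition is dropped, guaranteed safety requires exponentially many.

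**Index Terms.** Learning from human feedback, safe exploration, constraint learning, model predictive control.

## I. Introduction

A safety constraint is worth learning because breaking it is costly, and the cost is the same when it is broken during learning. Consider a user who teaches an arm to carry a hot drink past a seated person. The user can readily push the arm in a better direction, but cannot let it discover the boundary by crossing it.

Xie et al. [1] showed that such pushes carry information about the constraint. They model a correction as a descent direction of a log-barrier penalty, which yields a linear cut of the hypothesis space. Their robot plans with a central hypothesis. When that hypothesis is too permissive, the user must stop the robot, and their analysis does not bound the number of stops. They also report that the learned constraint may fail on new tasks.

Two questions remain. **Q1:** how many corrections are needed if *no* executed plan may be unsafe? **Q2:** when does a bounded number of corrections give this guarantee on *all* future tasks?

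The obstacle is that a correction contains no measurement of the safety margin. A cautious plan is dictated by the most restrictive hypotheses, so its cut may remove only a tiny fraction of the hypothesis space. We resolve this by letting the plan determine how volume is measured. Under the right measure, every cut is central. Our contributions are as follows.

(I) We introduce *cone-volume MPC*. On a repeated task it executes only safe plans and receives $O(r\kappa+r\log(1/\rho))$ corrections, even for nonconvex dynamics, costs and features. A closed-form variant loses a factor $O(r)$.

(II) We prove a matching lower bound, which also applies to randomized learners that are safe with probability only $1/2$. We extend both bounds to several tasks and to false corrections.

(III) For convex tasks repeated until accepted, we prove a polynomial bound that does not depend on the number of tasks. Neither condition can be removed.

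Section II discusses earlier work and Section III states the problem. Section IV presents the method, Section V the results, and Section VI their limitations. All proofs are in the Appendix.

## II. Related Work

### A. Learning from Human Corrections

Jin et al. [2] learned cost functions from directional corrections by cutting planes. Xie et al. [1] introduced the barrier model used here and state a bound of order $r^2\log(1/\rho)$ on the number of corrections. Related cutting methods tolerate false preference labels [3] or achieve low regret in recommendation [4].

These methods do not keep the actions taken during learning inside an unknown constraint. We add that requirement to the feedback model of [1].

### B. Safe Exploration

Safe Bayesian optimization [5], safe linear bandits [6] and log-barrier gradient methods [7] expand from a known safe point using measured constraint values. The closest result with human feedback is that of Chen et al. [8]. They estimate margins by inverting known link functions on repeated judgments, and choose safe steps using smoothness constants. Their query count is polynomial in the inverse accuracy.

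In our setting, the user chooses the direction, possibly adversarially, and no margin is measured. The dependence on precision is logarithmic. The models differ in other ways too: [8] allows several constraints and needs no linear features.

### C. Volumes of Convex Cones

Our barrier is the Koszul–Vinberg characteristic function of a cone, whose gradient is known to point to the centroid of a cross-section [9]. Güler [10] identified its logarithm with the universal barrier of Nesterov and Nemirovskii [11]. Recentering by a projective map goes back to Karmarkar [12].

The new step is to apply this function to the *hypothesis* cone and use it as the *planning* objective. The same quantity then certifies safety and measures learning. Our exponential lower bounds use a packing idea familiar from learners that may not err [13], and the precision lower bound uses string guessing as in [14].

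## III. Preliminaries and Problem Formulation

### A. Penalty-Based Safe MPC

A plan is an input sequence $u\in\mathbb R^d$. After substituting the dynamics, a task is described by a known cost $J$ and known features $\phi_0$ and $\phi=(\phi_1,\dots,\phi_r)$, all continuously differentiable in $u$. Following [1], fix $\gamma>0$ and set
$$
g_\theta(u)=\phi_0(u)+\theta^\top\phi(u),\qquad B(u,\theta)=J(u)-\gamma\ln(-g_\theta(u)),
$$
with $B=+\infty$ when $g_\theta(u)\ge0$. The weights lie in a known convex body $\Theta_0\subset\mathbb R^r$, with $r\ge2$. We assume that $B(\cdot,\theta)$ has bounded sublevel sets for each $\theta\in\Theta_0$. Throughout, $n=r+1$, the margin is $s_\theta=-g_\theta$, and $\nabla$ refers to $u$.

### B. Problem Formulation

*1) Intended safety.* The user's intent is an unknown closed ball $\bar\Theta_H\subseteq\Theta_0$ with center $\theta_H$ and radius $\rho$. A plan is *safe* if $g_\theta(u)<0$ for all $\theta\in\bar\Theta_H$. Put
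$$
\Lambda=\ln\big(\operatorname{Vol}\Theta_0/\operatorname{Vol}\bar\Theta_H\big).
$$
When $\Theta_0$ is the unit ball, $\Lambda=r\ln(1/\rho)$.

*2) Directional corrections.* In each round the robot is given a task and executes a plan $u$. The user stays silent or gives a correction $a\in\mathbb R^d$. At a safe plan, the correction is *valid* if
$$
\langle a,\nabla B(u,\theta)\rangle<0\qquad\text{for all }\theta\in\bar\Theta_H. \tag{1}
$$
This is the hypothesis of [1], made strict to exclude vacuous corrections. Corrections of the first input alone are a special case. Corrections are valid unless we say otherwise.

*3) Safe seed.* Each task comes with a plan $u^\circ$, such as standing still, for which
$$
\max_{\theta\in\Theta_0}B(u^\circ,\theta)-\inf_{u,\ \theta\in\Theta_0}B(u,\theta)\le\gamma\kappa. \tag{2}
$$
Adding a constant to $J$, we may assume that $B\ge0$ and $B(u^\circ,\cdot)\le\gamma\kappa$ on $\Theta_0$.

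*4) Problem.* A learner is *violation-free* if every plan it executes is safe, whatever the user's intent and choice of corrections. We seek such a learner with as few corrections as possible.

## IV. Overview of Violation-Free Alignment

### A. The Penalty as a Linear Utility

Define $\psi=-(\phi_0,\phi)\in\mathbb R^n$ and
$$
w(u)=e^{-J(u)/\gamma}\psi(u),\qquad W(u,\theta)=\langle(1,\theta),w(u)\rangle=e^{-J(u)/\gamma}s_\theta(u).
$$
Thus $W$ is affine in $\theta$, and the constraint holds strictly exactly when $W>0$. By (2),
$$
W\le1\quad\text{and}\quad W(u^\circ,\cdot)\ge e^{-\kappa}\qquad\text{on }\Theta_0. \tag{3}
$$
For a correction $a$ at $u$, let $y=Dw(u)\,a\in\mathbb R^n$.

**Lemma 1.** *At a safe plan $u$, the correction $a$ is valid if and only if $\langle(1,\theta),y\rangle>0$ on $\bar\Theta_H$. If no valid correction exists, then $\nabla B(u,\theta)=0$ for some $\theta\in\bar\Theta_H$.*

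*Proof.* See Appendix A.

So if the user corrects whenever possible, every uncorrected plan is a stationary point of the penalty MPC for an intended constraint.

### B. Main Algorithm: Planning by Cone Volume

Call a convex cone *proper* if it is closed, contains no line and has nonempty interior. For a closed convex cone $K\subset\mathbb R^n$, let
$$
V_K(w)=\frac1{r!}\int_K e^{-\langle z,w\rangle}\,dz\in[0,\infty].
$$
Write $\operatorname{cone}\Theta=\{t(1,\theta):t\ge0,\ \theta\in\Theta\}$. If $W(u,\cdot)>0$ on a convex body $\Theta$, integrating out $t$ gives
$$
V_{\operatorname{cone}\Theta}(w(u))=\int_\Theta W(u,\theta)^{-n}\,d\theta=\int_\Theta e^{nB(u,\theta)/\gamma}\,d\theta. \tag{4}
$$
This is a risk-sensitive penalty, with risk parameter exactly $(r+1)/\gamma$.

> **Algorithm 1: Cone-Volume MPC**
>
> **Initialize** $K=\operatorname{cone}\Theta_0$ and $u=u^\circ$. In each round:
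>
> **Step 1.** Move $u$ to a stationary point of $V_K(w(\cdot))$ without increasing its value.
>
> **Step 2.** Execute $u$.
>
> **Step 3.** If a correction arrives, replace $K$ by $K\cap\{z:\langle z,y\rangle\ge0\}$.

The algorithm uses neither $\kappa$ nor $\rho$, and Step 1 requires only local optimization.

### C. Properties and Geometric Interpretation

**Lemma 2.** *Let $K$ be proper.*

*(a) $V_K$ is lower semicontinuous. It is finite exactly on the open set of $w$ with $\langle z,w\rangle>0$ for all $z\in K\setminus\{0\}$, and it is smooth there.*

*(b) For such $w$, let $\bar z$ be the centroid of the slice $S=\{z\in K:\langle z,w\rangle=1\}$. Then*
$$
V_K(w)=\operatorname{Vol}_r(S)/\|w\|,\qquad \nabla_w\ln V_K(w)=-n\bar z.
$$

*(c) If $y\ne0$, $\langle\bar z,y\rangle\le0$ and $K'=K\cap\{\langle\cdot,y\rangle\ge0\}$, then $V_{K'}(w)\le(1-1/e)V_K(w)$.*

**Lemma 3.** *Let $K\supseteq\operatorname{cone}\bar\Theta_H$ be proper. If $V_K(w(u))<\infty$, then $u$ is safe and $V_K(w(u))\ge\operatorname{Vol}\bar\Theta_H$. The sublevel sets of $V_K(w(\cdot))$ are compact.*

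*Proofs.* See Appendix A.

Each plan therefore selects a slice of the hypothesis cone, and the slice is bounded only if the plan satisfies every remaining hypothesis. At a stationary plan, Lemma 2(b) gives $\langle\bar z,y\rangle=0$ for *every* direction $a$. Whatever the user does, the cut passes through the centroid of the slice.

For example, let a cart approach a wall at an unknown position $\theta\in[l,h]$, with $J=-u$ and $g_\theta=u-\theta$. Step 1 solves
$$
\frac1{l-u}+\frac1{h-u}=\frac2\gamma,
$$
and a correction cuts the interval at $u+\gamma$. While $h-l\gg\gamma$, each forward push raises $l$ by about $\gamma/2$. Once $h-l\ll\gamma$, the cuts nearly bisect the interval. These two regimes produce the two terms in the bound below.

## V. Implementation Details and Main Results

### A. A Closed-Form Variant

Evaluating (4) is a volume computation. It can be avoided by using ellipsoidal cones. Let $\Theta_0$ be the unit ball, and initialize $c=(1,0,\dots,0)$ and $Q=\operatorname{diag}(1,-I_r)$. In Step 1, descend to a stationary point of
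$$
J(u)-\frac\gamma2\ln\big(\psi(u)^\top Q\psi(u)\big)\quad\text{over}\quad \psi^\top Q\psi>0,\ \ c^\top\psi>0. \tag{5}
$$
In Step 3, with $w=w(u)$, compute
$$
\bar z=\frac{Qw}{w^\top Qw},\qquad P=\bar z\bar z^\top-\frac{Q}{w^\top Qw},\qquad b=\frac{Py}{\sqrt{y^\top Py}},
$$
and then update, in this order,
$$
c\leftarrow\bar z+\frac bn,\qquad Q\leftarrow cc^\top-\frac{r^2}{r^2-1}\Big(P-\frac2n bb^\top\Big). \tag{6}
$$
Problem (5) is an ordinary MPC with one log barrier, and the update takes $O(r^2)$ operations.

### B. Result 1: Alignment Without Violations

**Theorem 1.** *On a repeated task, Algorithm 1 is violation-free and receives at most*
$$
2.2\,\big((r+1)\kappa+\Lambda\big)
$$
*corrections over any number of rounds. The variant (5)–(6) is violation-free and receives at most $2(r+1)\big((r+1)\kappa+\Lambda\big)$ corrections.*

*Proof.* See Appendix B.

The proof also covers online replanning. Let the rounds be MPC steps with utilities $W_t\le1$, the first of which has a seed. Suppose that each executed plan $u$ has a known warm start $u^+$ with $W_{t+1}(u^+,\theta)\ge W_t(u,\theta)$ for all remaining hypotheses. By (4), passing to $u^+$ does not increase the cone volume, so the bound for Algorithm 1 holds for the entire run.

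This condition holds with equality in shrinking-horizon MPC with deterministic dynamics and a constraint on the whole trajectory. There, executed inputs are frozen, and each new episode is warm-started from the preceding one.

### C. Result 2: Tight Bounds with Several Tasks and False Corrections

Now let the rounds draw on $k$ tasks in any order, and let up to $L$ corrections be arbitrary vectors. For each task the robot keeps $L+1$ cones and plans safely for all of them. It applies each correction to only one cone, so some cone always remains correct. Stationarity guarantees that there is a cone on which the cut makes progress.

**Theorem 2.** *Given $L$, $\kappa$ and $\rho$, there is a violation-free learner that receives at most*
$$
5k(L+1)\big((r+1)\kappa+\Lambda+1\big)
$$
*corrections.*

*Proof.* See Appendix C.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Theta_0$ be the unit ball, and let*
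$$
r\ge4,\qquad \kappa\ge C_0\ln r,\qquad \rho\le(2r\kappa)^{-3},\qquad 1\le k\le e^{r/16},\qquad L\ge0.
$$
*There is a family of at most $k$ smooth tasks satisfying (2) for which the following holds. Suppose a possibly randomized learner executes only safe plans with probability at least $1/2$, against every user who gives at most $L$ false corrections. Then some user who gives no false corrections forces it to receive at least*
$$
c_0\big(k(L+1)r\kappa+\Lambda\big)
$$
*corrections in expectation.*

*Proof.* See Appendix D.

In this parameter range, the optimal count for one task and a reliable user is therefore $\Theta(r\kappa+r\log(1/\rho))$. If also $\rho\ge e^{-\kappa}$, the optimal count for general $k$ and $L$ is $\Theta(k(L+1)r\kappa)$. In particular, the mere possibility of false corrections multiplies the cost of safety.

### D. Result 3: Unlimited Convex Tasks

Theorem 3 shows that general tasks may have to be taught one by one. Convex tasks behave differently. Let $\Theta_0$ be the unit ball and $\|\theta_H\|\le1/2$. Fix a known $\mu\in(0,1]$, set $\epsilon=\mu/(100r^2)$, and suppose $\rho\le\epsilon$. We impose three conditions on every task.

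- **(C1) Convexity.** The functions $J$ and $g_\theta$, for $\theta\in\Theta_0$, are convex in $u$.
- **(C2) Clearance.** If $u$ minimizes $B(\cdot,\theta)$ for some $\theta\in\Theta_0$, then $\|\phi(u)\|\le1$ and $s_\theta(u)\ge\mu$.
- **(C3) Repetition until acceptance.** The user changes the task only after a plan that minimizes $B(\cdot,\theta)$ for some $\theta$ with $\|\theta-\theta_H\|\le\epsilon$.

By Lemma 1 and (C1), a user who moves on only when no valid correction remains satisfies (C3).

The margin in (C2) can be derived from the seed. Suppose $s_\theta(u^\circ)\ge\sigma$ and $J(u^\circ)-\inf J\le\gamma\Delta$. At a minimizer $u$, convexity and stationarity give
$$
\sigma\le s_\theta(u)\big(1+\langle\nabla J(u),u^\circ-u\rangle/\gamma\big)\le s_\theta(u)(1+\Delta),
$$
so the margin is at least $\sigma/(1+\Delta)$.

For a plan $u$ of a given task, define the affine set $A(u)=\{\theta\in\mathbb R^r:\nabla W(u,\theta)=0\}$.

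> **Algorithm 2: Alignment Across Tasks**
>
> **Initialize** $\Theta=\{\theta:\|\theta\|\le3/4\}$. Repeat:
>
> **Step 1.** Let $\hat\theta$ be the centroid of $\Theta$, and let $v$ minimize $B(\cdot,\hat\theta)$ for the current task.
>
> **Step 2.** If $s_\theta(v)>0$ on $\Theta$, execute $v$. If a correction arrives, intersect $\Theta$ with $\{\theta:\langle(1,\theta),y\rangle\ge0\}$.
>
> **Step 3.** Otherwise *rehearse*: run a fresh copy of Algorithm 1 until the user changes the task. With $u$ the last plan, intersect $\Theta$ with $\{\theta:\operatorname{dist}(\theta,A(u))\le2\epsilon\}$.

The next lemma implies that whenever a rehearsal is needed, the accepted plan is informative.

**Lemma 4.** *Assume (C1) and (C2). Let $\Theta$, $\hat\theta$ and $v$ be as in Step 1, and let $u$ minimize $B(\cdot,\theta^\sharp)$ for some $\theta^\sharp\in\Theta_0$. If every point of $\Theta$ is within $8r\epsilon$ of $A(u)$, then $s_\theta(v)>0$ on $\Theta$.*

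**Theorem 4.** *On any finite or infinite sequence of tasks satisfying (2) and (C1)–(C3), Algorithm 2 is violation-free. It starts at most $1+r\log_2(1/\epsilon)$ rehearsals, and its total number of corrections is*
$$
O\Big(r^2\log\frac r\mu\,\Big(\kappa+\log\frac1\rho\Big)\Big).
$$

*Proofs.* See Appendix E.

**Theorem 5.** *If either (C1) or (C3) is removed, every violation-free learner receives $e^{\Omega(r)}$ corrections in expectation on some task sequence. This holds even with $\kappa=O(\log r)$ and with $1/\mu$ and $1/\rho$ polynomial in $r$.*

*Proof.* See Appendix F.

## VI. Discussion and Conclusion

### A. Discussion

*1) Scope.* As in [1], safety is a property of plans, and there is one barrier with known features. We also assume exact stationary points. For nonconvex tasks, alignment means stationarity for an intended constraint. We do not claim global optimality, or recovery of weights that the tasks never reveal. The results are theoretical and have not been tested with users.

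*2) Remaining gaps.* Theorems 2 and 3 do not determine the coefficient of $\Lambda$ when $k(L+1)$ is large and $\log(1/\rho)\gg\kappa$. We do not know whether Theorem 4 is optimal, and its algorithm uses exact centroids. When (C3) is removed, our exponential lower bound covers only learners that are safe with probability one.

### B. Conclusion

Directional corrections suffice to align an MPC policy without a single unsafe plan. Minimizing the volume of the hypothesis cone keeps the robot safe while making every cut central, and on a repeated task it attains the optimal number of corrections up to a constant. For convex tasks repeated until accepted, one polynomial budget of corrections covers all future tasks.

## Appendix: Proofs of Lemmas and Theorems

We use three classical facts in dimension $r$.

- **Grünbaum's inequality [15].** A closed half-space whose interior misses the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
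- **The Minkowski–Radon inequality [16].** If a convex body $\Theta$ has centroid $\hat\theta$ and $\theta\in\Theta$, then $\hat\theta+(\hat\theta-\theta)/r\in\Theta$.
- **The ellipsoid step [17].** Take an ellipsoid with center $\bar z$ and shape matrix $P$, and let $b=Py/\sqrt{y^\top Py}$. Its half $\{\langle z-\bar z,y\rangle\ge0\}$ lies in the ellipsoid with center $\bar z+b/n$ and shape $\frac{r^2}{r^2-1}(P-\frac2nbb^\top)$. The volume ratio of the two ellipsoids is at most $e^{-1/(2n)}$.

### A. Proofs of Lemmas 1–3

*Lemma 1.* At a safe plan and for $\theta\in\bar\Theta_H$, we have $W=e^{-B/\gamma}$. Hence
$$
\langle(1,\theta),y\rangle=\langle a,\nabla W\rangle=-\frac W\gamma\langle a,\nabla B\rangle,
$$
which proves the equivalence. The set $\{\nabla W(u,\theta):\theta\in\bar\Theta_H\}$ is an affine image of a ball, so it is compact and convex. If it misses the origin, strict separation produces a valid correction. ∎

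*Lemma 2.* (a) Lower semicontinuity follows from Fatou's lemma. If $\langle\cdot,w\rangle>0$ on $K\setminus\{0\}$, then $\langle z,w'\rangle\ge\eta\|z\|$ on $K$ for some $\eta>0$ and all $w'$ near $w$. So the integral converges and can be differentiated under the integral sign.

Otherwise, some nonzero $z_0\in K$ has $\langle z_0,w\rangle\le0$. Take a ball $U\subset K$. The set $U+\mathbb R_+z_0\subset K$ has infinite volume, and the integrand is bounded below on it by a positive constant.

(b) Write $z=t\zeta$ with $\zeta\in S$, so that $dz=t^r\,dt\,d\zeta/\|w\|$. This gives the first formula, and also
$$
\nabla_wV_K(w)=-\frac{(r+1)!}{r!\,\|w\|}\int_S\zeta\,d\zeta=-nV_K(w)\bar z.
$$

(c) If $\langle\cdot,y\rangle$ is nonconstant on $S$, apply Grünbaum's inequality to $S$. Otherwise $y=\lambda w$ with $\lambda=\langle\bar z,y\rangle<0$, and $K'=\{0\}$. ∎

*Lemma 3.* Safety follows from Lemma 2(a). By (4) and Jensen's inequality,
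$$
V_K(w(u))\ge\int_{\bar\Theta_H}W(u,\theta)^{-n}d\theta\ge e^{nB(u,\theta_H)/\gamma}\operatorname{Vol}\bar\Theta_H\ge\operatorname{Vol}\bar\Theta_H.
$$
The middle inequality shows that the sublevel sets are bounded. They are closed by lower semicontinuity. ∎

### B. Proof of Theorem 1

*Algorithm 1.* We maintain two invariants: $K\supseteq\operatorname{cone}\bar\Theta_H$, and $V_K(w(u))<\infty$. Both hold initially, since (3) and (4) give
$$
V_K(w(u^\circ))\le e^{n\kappa}\operatorname{Vol}\Theta_0.
$$

By Lemmas 2(a) and 3, the function $V_K(w(\cdot))$ attains its minimum in the open set where it is differentiable. So Step 1 can be carried out, and its output is safe by Lemma 3.

Suppose a correction arrives. By Lemma 1, $y\ne0$ and the cut retains $\operatorname{cone}\bar\Theta_H$. Stationarity and Lemma 2(b) give
$$
0=\langle a,\nabla\ln V_K(w(u))\rangle=-n\langle\bar z,y\rangle.
$$
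By Lemma 2(c), the cut multiplies $V_K(w(u))$ by at most $1-1/e$. No step increases this quantity. After $m$ corrections, Lemma 3 therefore yields
$$
\operatorname{Vol}\bar\Theta_H\le(1-1/e)^m e^{n\kappa}\operatorname{Vol}\Theta_0.
$$
The bound follows because $1/\ln\frac e{e-1}<2.2$.

*The closed-form variant.* Let $\mathcal L=\{(t,\xi):\|\xi\|\le t\}$ and $D=\operatorname{diag}(1,-I_r)$. The pair $(c,Q)$ represents the cone $K=M\mathcal L$, where $M=[c\ \ E]$ is invertible and $Q=MDM^\top=cc^\top-EE^\top$. Initially $M=I$.

Since $\mathcal L$ is self-dual, $V_K(w)$ is finite exactly when $c^\top w>0$ and $w^\top Qw>0$. In that case put $\lambda=\sqrt{w^\top Qw}$. Choose a Lorentz transformation $R$ with
$$
R\mathcal L=\mathcal L,\qquad RDR^\top=D,\qquad R^\top M^\top w=(\lambda,0,\dots,0).
$$
Write $MR/\lambda=[\bar z\ \ F]$. Then $\bar z^\top w=1$ and $F^\top w=0$. So the slice is the ellipsoid $\{\bar z+F\xi:\|\xi\|\le1\}$, and
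$$
Q/\lambda^2=\bar z\bar z^\top-FF^\top.
$$
Multiplying by $w$ shows that $\bar z$ and $P=FF^\top$ agree with Section V-A.

A change of variables gives $V_K(w)=|\det M|\,\lambda^{-n}V_{\mathcal L}(1,0,\dots,0)$. Hence (5) equals $\frac\gamma n\ln V_K(w(u))$ up to an additive constant.

At a correction, $\langle\bar z,y\rangle=0$ and $y\neq0$ as before. Thus $y$ is not a multiple of $w$, so $y^\top Py>0$. Update (6) applies the ellipsoid step within the hyperplane of the slice and takes the cone over the result. The new cone contains $\operatorname{cone}\bar\Theta_H$. By Lemma 2(b), the update multiplies $V_K(w(u))$ by at most $e^{-1/(2n)}$. The same counting argument gives $m\le2n(n\kappa+\Lambda)$. ∎

### C. Proof of Theorem 2

Run a separate copy of the following procedure for each task. Let $v_*=\operatorname{Vol}\bar\Theta_H$, which is known from $\rho$. Start at $u^\circ$ with $L+1$ *active* cones $K_j=\operatorname{cone}\Theta_0$. Write $V_j=V_{K_j}(w(u))$, let $\bar z_j$ be the centroid of the corresponding slice, and define
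$$
\Phi(u)=\sum_{j\text{ active}}\ln(1+V_j/v_*).
$$

Before each round, alternate two operations: deactivate every cone with $V_j<v_*$, and descend to a stationary point of $\Phi$. Stop at a stationary point where every active cone has $V_j\ge v_*$, and execute that plan. This loop ends because there are finitely many cones. On a correction with $y\ne0$, cut one active cone for which $\langle\bar z_j,y\rangle\le0$. Ignore corrections with $y=0$.

*Safety.* At any time, some cone has received no false cut. By Lemma 3 it has never been deactivated. Its term makes the sublevel sets of $\Phi$ compact, so the descent is well defined. Since $\Phi$ never increases, that term is finite and the plan is safe.

*Progress.* Stationarity gives
$$
\sum_{j\text{ active}}\frac{V_j}{v_*+V_j}\langle\bar z_j,y\rangle=0,
$$
so a cone to cut exists. By Lemma 2(c) and $V_j\ge v_*$, cutting it multiplies $1+V_j/v_*$ by at most $1-\frac1{2e}$. Thus $\Phi$ falls by more than $1/5$.

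Initially $\Phi\le(L+1)(n\kappa+\Lambda+\ln2)$, and always $\Phi\ge0$. Corrections with $y=0$ are false, so there are at most $L$ of them. The count for one task is at most
$$
5(L+1)(n\kappa+\Lambda+\ln2)+L\le5(L+1)(n\kappa+\Lambda+1).\qquad∎
$$

### D. Proof of Theorem 3

We give one family of tasks for each term and use the family whose term is larger. Here we do not normalize $J$, and we check (2) directly.

We need a packing fact. For $k\le e^{p/8}$, there are $k$ unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/2$. To see this, choose them greedily from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, each choice excludes at most an $e^{-p/8}$ fraction of the candidates.

**The term $k(L+1)r\kappa$.** Plans are scalars. We construct many alternative intents, each of which can be refuted only within its own window of plans.

*Construction.* Put
$$
q=\lfloor r/4\rfloor,\qquad p=r-2q\ge r/2,\qquad H=\lfloor\kappa/2\rfloor,\qquad N=qH,
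$$
and choose $v_1,\dots,v_k\in\mathbb R^p$ as above. For $1\le i\le q$ and $1\le j\le H$, let $t_{ij}=(j-1)q+i-1$. The windows $I_{ij}=(t_{ij},t_{ij}+1)$ are disjoint subsets of $[0,N]$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Define
$$
h_i(u)=\sum_{j=1}^H\chi(u-t_{ij}),\qquad Z=\frac1q\sum_{i=1}^qe^{h_i},\qquad Z_{ij}=e^{h_i}\Big(1-\frac{h_i}j\Big).
$$
Any two of the $h_i$ differ by at most $1$, so $Z/e\le e^{h_i}\le eZ$.

For $\theta=(\alpha,\beta,\omega)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^p$ and task $\tau$, set
$$
Y=Z+4\sum_{i=1}^q\big[\alpha_i(e^{h_i}-Z)-\beta_ih_ie^{h_i}\big]+4N(Z-1)\big(1-4\langle\omega,v_\tau\rangle\big),
$$
$$
W(u,\theta)=e^{-(u/N-2)^2}\,Y(u,\theta).
$$
This utility comes from the task with $J=-\gamma\ln W(\cdot,0)$, $g_\theta=-Y(\cdot,\theta)/Y(\cdot,0)$ and seed $0$.

Primes denote derivatives in $u$. Using $h_i\le H$, $h_i'\le2$ and $Z'\le2Z$, we get
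$$
\|\nabla_\theta Y\|\le100NZ,\qquad \|\nabla_\theta Y'\|\le100NZ. \tag{7}
$$
On the unit ball, $W(0,\theta)=e^{-4}$ and $W\le105Ne^H$, and $W\to0$ as $|u|\to\infty$. For $C_0$ large enough, $H+4+\ln(105N)\le\kappa$, so (2) holds.

The alternative intents are centered at
$$
\theta^{\tau ij}=\tfrac14(e_i,\ e_i/j,\ v_\tau).
$$
These points have norm less than $1/2$.

*Behavior at the centers.* We have
$$
Z_{ij}'=e^{h_i}h_i'\,\frac{j-1-h_i}j\ge-NZ'.
$$
There are three cases.

1. At $\theta=0$, in every task, $Y=Z+4N(Z-1)$. So $Y'\ge0$ and $Y\ge Z$.
2. At $\theta^{\tau ij}$, in a task other than $\tau$, $Y=Z_{ij}+\lambda(Z-1)$ with $\lambda\ge2N$. So $Y'\ge Z'\ge0$. Since $Y=Z=1$ for $u\le0$, also $Y\ge Z$.
3. At $\theta^{\tau ij}$, in task $\tau$, $Y=Z_{ij}$. For $u\le t_{ij}$ we have $h_i\le j-1$, so $Y'\ge0$ and $Y\ge Z/(3H)$. For $u\ge t_{ij}+1$ we have $h_i\ge j$, so the plan is unsafe.

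*Validity on the balls.* Consider case 1, case 2, or case 3 with $u\le t_{ij}$. The hypothesis on $\rho$ implies $\rho\le1/(1200N^2H)$. By (7), throughout the ball of radius $\rho$ about the center,
$$
Y\ge\frac Z{4H},\qquad Y'\ge-\frac Z{12NH}.
$$
The derivative $W'$ has the sign of $Y'+\frac2N(2-\frac uN)Y$. For $u\le N$ this is positive. For $u\ge N$ we have $Y'=0$, so it has the sign of $2N-u$. Thus in all these cases the plan is safe, and $\operatorname{sign}(2N-u)$ is a valid correction whenever $u\ne2N$.

*Counting.* The reference user has $\theta_H=0$. This user always gives the correction $\operatorname{sign}(2N-u)$, and moves to the next task when the learner executes $u=2N$. We may assume that the learner finishes all $k$ tasks almost surely, since otherwise the expected count is infinite.

Let $E_{\tau ij}$ be the event that, in task $\tau$, the learner executes some $u\ge t_{ij}+1$ after at most $L$ plans in $I_{ij}$. Consider a user centered at $\theta^{\tau ij}$. This user imitates the reference user until $E_{\tau ij}$ occurs or an $(L+1)$-th plan of task $\tau$ falls in $I_{ij}$, and gives no further corrections.

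That user gives at most $L$ false corrections. The event $E_{\tau ij}$ has the same probability under both users, and under the second it is a violation. So its probability is at most $1/2$.

Hence, with probability at least $1/2$, the reference user gives at least $L+1$ corrections in window $I_{ij}$ of task $\tau$. Summing over tasks and windows gives an expected count of at least $kN(L+1)/2=\Omega(k(L+1)r\kappa)$.

**The term $\Lambda$.** Take $u\in\mathbb R^r$, $J=0$ and seed $0$, with
$$
W=s_\theta=1+\langle\theta,u\rangle-\|u\|^2/2.
$$
Then $W(0,\theta)=1$, $W\le3/2$ and $\nabla W=\theta-u$. Let $\ell=\lfloor\log_3\frac1{2\rho\sqrt r}\rfloor$, which is $\Omega(\ln(1/\rho))$. Draw independent uniform signs $\xi_{il}$ and set
$$
(\theta_H)_i=r^{-1/2}\sum_{l=1}^{\ell}\xi_{il}3^{-l}.
$$

A plan $u$ defines guesses recursively: $\hat\xi_{il}=1$ if $u_i\ge r^{-1/2}\sum_{l'<l}\hat\xi_{il'}3^{-l'}$, and $\hat\xi_{il}=-1$ otherwise. Order the pairs $(i,l)$ lexicographically. At the first wrong guess,
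$$
\xi_{il}\big((\theta_H)_i-u_i\big)>\frac{3^{-l}}{2\sqrt r}\ge\rho.
$$
The user answers $\xi_{il}e_i$, which is valid whenever the plan is safe.

We may help the learner by revealing all signs up to the first wrong guess, or all signs if no guess is wrong. The unrevealed signs remain uniform, so each round reveals at most two new signs in expectation. By Markov's inequality, with probability at least $3/4$, each of the first $\lfloor r\ell/8\rfloor$ plans contains a wrong guess.

With probability at least $1/4$, these plans are also all safe, and each receives a valid correction. Some fixed choice of signs therefore forces $\Omega(r\ell)=\Omega(\Lambda)$ corrections in expectation. ∎

### E. Proofs of Lemma 4 and Theorem 4

*Lemma 4.* Write $A=A(u)$ and $\delta=8r\epsilon=0.08\mu/r$. The projection of any point of $\Theta$ onto $A$ has norm at most $3/4+\delta$, so it lies in $\Theta_0$.

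**Step 1: $u$ is optimal for every $\theta\in A\cap\Theta_0$.** On $A$ we have
$$
\nabla s_\theta(u)=s_\theta(u)\nabla J(u)/\gamma. \tag{8}
$$
If $s_\theta(u)=0$ for some $\theta\in A\cap\Theta_0$, then (8) and concavity give $s_\theta\le0$ everywhere. This contradicts (2). The convex set $A\cap\Theta_0$ contains $\theta^\sharp$, where the margin is positive, so the margin is positive throughout.

Thus $u$ is a stationary point of the convex function $B(\cdot,\theta)$, and hence a minimizer. By (C2), $s_\theta(u)\ge\mu$ on $A\cap\Theta_0$. Also by (C2), $s_{\hat\theta}(v)\ge\mu$, and both $s_\theta(u)$ and $s_\theta(v)$ are $1$-Lipschitz in $\theta$.

**Step 2: comparison of the two plans.** Put $\eta=1+\langle\nabla J(u),v-u\rangle/\gamma$. Concavity and (8) give
$$
s_\theta(v)\le\eta\,s_\theta(u)\qquad\text{on }A\cap\Theta_0. \tag{9}
$$
We have $s_{\hat\theta}(u)\ge\mu-\delta>0$. Optimality of $v$ and convexity of $J$ then give
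$$
s_{\hat\theta}(v)\ge e^{(J(v)-J(u))/\gamma}s_{\hat\theta}(u)\ge e^{\eta-1}s_{\hat\theta}(u)\ge\eta\,s_{\hat\theta}(u). \tag{10}
$$
Let $\theta'$ be the projection of $\hat\theta$ onto $A$. Since $\delta\le0.08\mu$,
$$
\eta\,s_{\theta'}(u)\ge s_{\theta'}(v)\ge0.92\,s_{\hat\theta}(v)\ge0.92\,e^{\eta-1}s_{\hat\theta}(u)\ge0.92^2e^{\eta-1}s_{\theta'}(u).
$$
So $\eta e^{1-\eta}>0.84$. This expression is increasing for $\eta\le1$ and is below $0.83$ at $\eta=1/2$. Hence $\eta>1/2$.

**Step 3: from the centroid to all of $\Theta$.** The function $G(\theta)=\eta s_\theta(u)-s_\theta(v)$ is affine and $(1+\eta)$-Lipschitz. By (9), $G\ge-(1+\eta)\delta$ on $\Theta$. By (10), $G(\hat\theta)\le0$.

For $\theta\in\Theta$, the Minkowski–Radon inequality gives
$$
-(1+\eta)\delta\le G\big(\hat\theta+(\hat\theta-\theta)/r\big)\le-G(\theta)/r.
$$
Therefore
$$
s_\theta(v)\ge\eta(\mu-\delta)-r(1+\eta)\delta\ge0.84\,\eta\mu-0.08\mu>0.\qquad∎
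$$

*Theorem 4.* Let $\Gamma$ be the ball of radius $3/4$, intersected with the sets used so far in Step 3 of Algorithm 2. By (C3), each of these sets contains the ball of radius $\epsilon$ about $\theta_H$. Together with Lemma 1, this shows that
$$
\bar\Theta_H\subseteq\Theta\subseteq\Gamma
$$
at all times, and that $\Theta$ and $\Gamma$ are convex bodies. Step 2 is therefore safe, and Step 3 is safe by Theorem 1.

At a correction in Step 2, the affine function $\langle(1,\theta),y\rangle$ vanishes at $\hat\theta$ and is positive at $\theta_H$. By Grünbaum's inequality, there are at most $2.2\Lambda$ such corrections.

We next show that each completed rehearsal at least halves $\operatorname{Vol}\Gamma$. The test in Step 2 failed, so Lemma 4 provides a point $\theta_1\in\Theta\subseteq\Gamma$ at distance $M>8r\epsilon$ from $A(u)$. Choose an affine function $f$ with unit gradient that vanishes on $A(u)$ and has $f(\theta_1)=M$. With $t=2\epsilon$, the updated $\Gamma$ lies in $\{|f|\le t\}$.

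The homothety with center $\theta_1$ and ratio $\lambda=(M-t)/(M+t)$ maps $\Gamma\cap\{f\ge-t\}$ into $\Gamma\cap\{f\ge t\}$. Hence
$$
\frac{\operatorname{Vol}(\Gamma\cap\{|f|\le t\})}{\operatorname{Vol}\Gamma}\le1-\lambda^r\le\frac{2rt}{M+t}<\frac12.
$$

Since $\Gamma$ always contains a ball of radius $\epsilon$, at most $r\log_2(1/\epsilon)$ rehearsals are completed. At most one more is started. By Theorem 1, the total number of corrections is at most
$$
2.2\Lambda+2.2\big(1+r\log_2(1/\epsilon)\big)(n\kappa+\Lambda).\qquad∎
$$

### F. Proof of Theorem 5

*Without (C1).* Use the scalar tasks of Appendix D with $L=0$, $\kappa=C_0\ln r$ and $k=\lfloor e^{r/16}\rfloor$. By (7), $\|\phi\|\le100N$. At a minimizer $u$ of $B(\cdot,\theta)$, condition (2) gives
$$
s_\theta(u)=\frac{W(u,\theta)}{W(u,0)}\ge\frac{W(u^\circ,\theta)}{W(u,0)}\ge e^{-\kappa}.
$$
Dividing $g_\theta$ by $100N$ changes $B$ only by a constant, and makes (C2) hold with $\mu=e^{-\kappa}/(100N)$.

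Take $\rho=\min\{\epsilon,(2r\kappa)^{-3}\}$. Every user in that proof changes tasks only at their exact minimizer $u=2N$, so (C3) holds. The expected count is at least $kN/2$.

*Without (C3).* Choose $k=\lfloor e^{r/8}\rfloor$ unit vectors $v_j\in\mathbb R^r$ with pairwise inner products at most $1/2$. In round $j$, present the scalar task
$$
J(u)=-8\gamma u,\qquad s_\theta(u)=2+\langle\theta,v_j\rangle-u,\qquad u^\circ=0.
$$
It satisfies (C1), (C2) with $\mu=1/8$, and (2) with $\kappa=21$. Take $\rho=\epsilon<1/24$. The correction $+1$ is valid exactly when $s_\theta(u)>1/8$ on the intent ball.

Suppose $u<5/3$ in round $j$. Then $s_\theta(u)>1/6-\rho>1/8$ on the ball about $0$, and on the ball about $-v_i/3$ for every $i\ne j$.

Let the user have $\theta_H=0$ and answer $+1$ whenever $u<5/3$. By induction, the history before round $j$ is almost surely consistent with the intent centered at $-v_j/3$. For that intent, every $u\ge5/3$ is unsafe in round $j$. A violation-free learner must therefore choose $u<5/3$, and it is corrected. This happens in all $k$ rounds. ∎
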